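# A Short Proof of the Approximation Rate for High-Dimensional Rank One Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rank one function $f(x)=f_1(x_1)\cdots f_d(x_d)$ on $[0,1]^d$ is easy to reconstruct from point queries once a point with $f\neq0$ has been found. Bachmayr, Dahmen, DeVore and Grasedyck showed how to search for such a point. For factors with $|f_j|\le1$ and $|f_j^{(r)}|\le M$, they obtained uniform error $O(N^{-r})$ from $O(N)$ queries. We give a short proof of their theorem from Rolle's theorem and the Chinese remainder theorem, with no estimate for empty boxes. It applies to their algorithm, and also to a simpler one which searches along the plain Halton sequence and makes at most $2drN$ queries. Their constants are recovered for all $M\ge1/2$. Some restriction of this kind is necessary: for $d\ge2$ and small $M$, no deterministic algorithm with their budget satisfies the bound they state. Our bound holds for every $M>0$.

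**Key words and phrases:** rank one tensors, point queries, Halton sequence, rate of approximation

**AMS Subject Classification:** 41A25, 65D15

## 1 Introduction

Products of univariate functions are the building blocks of low rank methods in high dimension, and it is natural to ask how many point values are needed to recover one of them. Let $r,d\ge1$ be integers, let $\Omega:=[0,1]^d$, and write $\|\cdot\|$ for the $L_\infty$ norm. For $M>0$, the class under study is

$$\mathcal F^r(M):=\Big\{f(x)=\prod_{j=1}^d f_j(x_j):\ f_j\in W^r_\infty[0,1],\ \|f_j\|\le1,\ \|f_j^{(r)}\|\le M\Big\}.$$

Throughout, $p_1,\dots,p_d$ are the first $d$ primes and $C_H(d):=\prod_{j=1}^d(2p_j)$.

Bachmayr, Dahmen, DeVore and Grasedyck [1] construct a rank one approximation $\tilde f_N$ from at most $(2(2r-1)^d+d)N$ values of $f$, without knowing $M$. They first search for a point $z$ with $f(z)\ne0$ and then sample on the coordinate lines through $z$. Their main result, Theorem 5.1, asserts that

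$$\|f-\tilde f_N\|\le C_H(d)^r(2M)^dN^{-r},\tag{1.1}$$

together with a bound linear in $d$ when the search succeeds and $N$ is large enough. The difficulty is to show that $f$ is small when the search fails, and this is the case in which (1.1) is proved there.

The earlier proofs pass through dispersion, the largest volume of a box that misses a point set. In [1], each Halton point is surrounded by a cloud of queries and colored by the factors that have $r$ zeros in that cloud. The colors determine an empty box, to which the dispersion estimate of [3, 7] is applied. The simplest earlier proof that we know of is due to Krieg and Rudolf [5, §2.1]. They prove that each factor has a long interval free of zeros, and then quote a dispersion theorem. With a suitable point set, that route gives a better dependence on $d$ than (1.1), which we do not pursue. See [2, 8] for newer dispersion bounds and [5, 6] for tractability.

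Our purpose is to give a direct proof. Given $x$, we let the size of $f_j(x_j)$ decide how many base $p_j$ digits of $x_j$ to keep. The Halton points with these digits are indexed by an arithmetic progression. If its step is at most $N$, the search succeeds. If its step exceeds $N$, that inequality is already the desired bound on $|f(x)|$. No coloring, zero-free interval or dispersion theorem is needed. The clouds can also be dropped, since further terms of the progression do their work.

The argument gives (1.1), for every $M>0$, with $\max\{M,M^d\}$ in place of $(2M)^d$. This holds whenever the search fails and, with the univariate operator of §2, also when it succeeds. It implies (1.1) itself if $M\ge1/2$ or $d=1$. In §6 we show that (1.1) is false for $d\ge2$ and small $M$.

Several ingredients are borrowed. The two-stage scheme and the treatment of the second stage come from [1]. Lemma 2.1 is classical, and Lemma 3.1 is the observation behind Halton's construction [4]. Allowing $r-1$ zeros per factor, and avoiding them with $d(r-1)+1$ points that differ in every coordinate, is an idea of [5, Lemmas 6–8], where those points are added along diagonals. What we contribute is the choice of prime power scales from the outset, and the use of one progression to supply all these points.

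## 2 Univariate interpolation

Both stages rest on the remainder estimate for polynomial interpolation (compare [5, Lemma 2]).

**Lemma 2.1** *If $g\in W^r_\infty[0,1]$ has distinct zeros $t_1,\dots,t_r$, then*

$$|g(t)|\le\frac{\|g^{(r)}\|}{r!}\prod_{i=1}^r|t-t_i|,\qquad t\in[0,1].\tag{2.1}$$

**Proof:** Let $w(s):=\prod_i(s-t_i)$. We may assume $w(t)\ne0$ and put $\lambda:=g(t)/w(t)$. Then $g-\lambda w$ has $r+1$ zeros, so by Rolle's theorem its derivative of order $r-1$ has two zeros $a<b$. Thus $\int_a^b(g^{(r)}-\lambda\, r!)=0$, and $|\lambda|\le\|g^{(r)}\|/r!$. ∎

Let $N':=\max\{N,r\}$. We denote by $\mathcal I_N$ any operator that uses only the values $g(i/N')$, $i=1,\dots,N'$, and satisfies

$$\|g-\mathcal I_Ng\|\le C_1(r)\,\|g^{(r)}\|\,N^{-r},\qquad g\in W^r_\infty[0,1].\tag{2.2}$$

We use $N'$ nodes, rather than the $N$ of [1], because (2.2) is impossible with fewer than $r$ values.

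One can achieve $C_1(r)=1$. Between $(i-1)/N'$ and $i/N'$, take the polynomial of degree less than $r$ that interpolates $g$ at $r$ consecutive nodes including $i/N'$. For $t$ in this interval, the $\ell$-th nearest of these nodes is within $\ell/N'$ of $t$. Now apply (2.1) to $g$ minus the polynomial.

## 3 The Halton sequence

For a prime $p$ and a positive integer $k=\sum_{i\ge0}b_ip^i$ with digits $b_i\in\{0,\dots,p-1\}$, put $\gamma_p(k):=\sum_{i\ge0}b_ip^{-i-1}$. The Halton points are

$$\hat x_k:=(\gamma_{p_1}(k),\dots,\gamma_{p_d}(k)),\qquad k=1,2,\dots.$$

Terminating expansions are unique, so any two Halton points differ in every coordinate. In what follows, $1$ counts as a power of every prime.

**Lemma 3.1** *Let $x\in\Omega$, and let $q_j$ be a power of $p_j$ for $j=1,\dots,d$. There is a residue class modulo $q_1\cdots q_d$ whose positive members $k$ all satisfy*

$$|\gamma_{p_j}(k)-x_j|\le1/q_j,\qquad j=1,\dots,d.\tag{3.1}$$

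**Proof:** Fix $j$, write $q_j=p_j^\nu$, and expand $x_j=\sum_{i\ge0}a_ip_j^{-i-1}$ in base $p_j$. If $k\equiv\sum_{i<\nu}a_ip_j^i \pmod{q_j}$, then $\gamma_{p_j}(k)$ and $x_j$ share their first $\nu$ digits, so they differ by at most $1/q_j$. The Chinese remainder theorem combines these $d$ congruences into one. ∎

## 4 The queries and the approximation

Fix $N\ge1$ and let $m:=d(r-1)+1$.

**Query 1:** Evaluate $f$ at $\hat x_1,\dots,\hat x_{mN}$, stopping at the first point $z$ with $f(z)\ne0$.

**Query 2:** If such a $z$ was found, let $g_j(t):=f(z_1,\dots,z_{j-1},t,z_{j+1},\dots,z_d)$. Evaluate $g_j(i/N')$ for $i=1,\dots,N'$ and $j=1,\dots,d$.

The approximation depends on the outcome of the search.

**Case 1:** If no $z$ was found, set $\tilde f_N:=0$.

**Case 2:** Otherwise, set

$$\tilde f_N(x):=f(z)^{1-d}\prod_{j=1}^d(\mathcal I_Ng_j)(x_j).\tag{4.1}$$

The algorithm does not use $M$, and increasing $N$ merely continues the search. The number of queries is at most $(m+dr)N\le2drN$. It is within the budget of [1], because Bernoulli's inequality gives

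$$m+dr=1+2d(r-1)+d\le(2r-1)^d+d.$$

To cover the original algorithm as well, we allow the following search in place of Query 1.

**Query 1′:** For each $k\le N$, evaluate $f$ on a cloud $T_{k,1}\times\dots\times T_{k,d}\subset\Omega$, where $T_{k,j}$ has at least $r$ points, all within $1/N$ of $\gamma_{p_j}(k)$. Any order and any additional queries are permitted. Stop at the first $z$ with $f(z)\neq0$.

The search in [1, §4] has this form. Its final set $T_{k,j}$ consists of those points $\gamma_{p_j}(k)+i/(r2^{n_k})$, $|i|<r$, that lie in $[0,1]$, where $n_k\ge1$ and $2^{n_k}\ge N$.

## 5 The approximation error

**Theorem 5.1** *Let $M>0$, $N\ge1$ and $f\in\mathcal F^r(M)$, and construct $\tilde f_N$ with either Query 1 or Query 1′. In Case 1,*

$$\|f-\tilde f_N\|\le C_H(d)^r\max\{M,M^d\}\,N^{-r}.\tag{5.1}$$

*The same bound holds in Case 2 if $C_1(r)\le4^r-1$, as is true for the operator constructed in §2. Moreover, in Case 2, for any $C_1(r)$ and any $N$ with $C_1(r)MN^{-r}<1/(2d)$,*

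$$\|f-\tilde f_N\|\le2C_1(r)\,d\,M\,N^{-r}.\tag{5.2}$$

Inequality (5.2) is the second assertion of [1, Theorem 5.1]. If $M\ge1/2$ or $d=1$, then $\max\{M,M^d\}\le(2M)^d$, so (5.1) gives the first assertion, (1.1).

### 5.1 Proof in Case 1

Fix $x\in\Omega$ with $f(x)\ne0$. For each $j$, let $q_j$ be the least power of $p_j$ such that

$$|f_j(x_j)|>M(2/q_j)^r.\tag{5.3}$$

By Lemma 2.1, $f_j$ has at most $r-1$ zeros within distance $2/q_j$ of $x_j$.

We claim that $q_1\cdots q_d>N$. Suppose not. By Lemma 3.1, every block of $N$ consecutive positive integers then contains a $k$ satisfying (3.1).

- With Query 1, there are $m$ such indices $k\le mN$. Their Halton points differ in every coordinate, so each factor $f_j$ vanishes at no more than $r-1$ of them. Since $m>d(r-1)$, the product $f$ is nonzero at one of them.
- With Query 1′, take one such $k\le N$. Since $1/N\le1/q_j$, the set $T_{k,j}$ lies within $2/q_j$ of $x_j$, so it contains a point where $f_j\neq0$. Hence $f$ is nonzero at a point of this cloud.

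Either way the search would have succeeded, which proves the claim.

If $q_j>1$, then (5.3) fails for $q_j/p_j$, which means that $q_j^r|f_j(x_j)|\le M(2p_j)^r$. If $q_j=1$, then $q_j^r|f_j(x_j)|\le1$. By the claim, at least one $q_j$ exceeds $1$, and

$$N^r|f(x)|\le\prod_{j=1}^dq_j^r|f_j(x_j)|\le\prod_{j:\,q_j>1}M(2p_j)^r\le C_H(d)^r\max\{M,M^d\}.\tag{5.4}$$

Since $\tilde f_N=0$, this is (5.1). ∎

### 5.2 Proof in Case 2

We have $g_j=A_jf_j$ with $A_j:=f(z)/f_j(z_j)\neq 0$, and $\prod_jA_j=f(z)^{d-1}$. By (4.1) and (2.2),

$$\tilde f_N(x)=\prod_{j=1}^d(f_j+u_j)(x_j),\qquad u_j:=A_j^{-1}(\mathcal I_Ng_j-g_j),\qquad\|u_j\|\le\varepsilon:=C_1(r)MN^{-r}.$$

Expanding the product and using $\|f_j\|\le1$ gives

$$\|f-\tilde f_N\|\le\sum_{s=1}^d\binom ds\varepsilon^s=(1+\varepsilon)^d-1.\tag{5.5}$$

If $d\varepsilon<1/2$, the right side is at most $e^{d\varepsilon}-1\le2d\varepsilon$, which is (5.2).

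For arbitrary $N$ and $1\le s\le d$, we have $\varepsilon^s\le C_1(r)^s\max\{M,M^d\}N^{-r}$. So the sum in (5.5) is at most $(1+C_1(r))^d\max\{M,M^d\}N^{-r}$. If $C_1(r)\le 4^r-1$, then $(1+C_1(r))^d\le4^{dr}\le C_H(d)^r$, and (5.1) follows. ∎

**Remark 5.2** If $M\ge4^{-r}$, then every number $M(2p_j)^r$ is at least $1$, so the second product in (5.4) is at most $C_H(d)^rM^d$. In Case 1, therefore, (1.1) holds throughout this larger range, even without the factor $2^d$.

## 6 Optimality of the bound

This section is not needed for Theorem 5.1. It explains why the dependence on $M$ differs from that in (1.1). We use the bump function argument of [1, Theorem 6.1], but in only $s$ of the variables.

**Theorem 6.1** *There is a constant $c(r)>0$ with the following property. Let $1\le s\le d$, $M>0$ and $n\ge\max\{1,M^{s/r}\}$. Every deterministic algorithm that makes at most $n$ point queries, adaptively or not, has error at least $(c(r)M)^sn^{-r}$ for some $f\in\mathcal F^r(M)$.*

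**Proof:** Fix a nonzero $\phi\in C^\infty(\mathbb R)$ that vanishes outside $(0,1)$ and has $\|\phi\|,\|\phi^{(r)}\|\le1$. Let $\ell:=\lfloor n^{1/s}\rfloor+1\le2n^{1/s}$. Since $M\ell^{-r}\le1$, the functions

$$g_a(x):=\prod_{j=1}^sM\ell^{-r}\phi(\ell x_j-a_j),\qquad a\in\{0,\dots,\ell-1\}^s,$$

belong to $\mathcal F^r(M)$, with the remaining factors equal to $1$. There are $\ell^s>n$ of them, and no two are nonzero at the same point. Hence some $g_a$ vanishes at every point queried for the input $0$. The algorithm gives the same output for $g_a$ and $-g_a$, so for one of them its error is at least

$$\|g_a\|\ge(2^{-r}\|\phi\|M)^sn^{-r}.\qquad ∎$$

The choices $s=1$ and $s=d$ show that, for $N\ge M^{d/r}$, the order $\max\{M,M^d\}N^{-r}$ in (5.1) is best possible for deterministic algorithms with $O(N)$ queries, up to a factor depending on $d$ and $r$.

In particular, for $M\le1$, any such algorithm with the budget of [1] has worst-case error at least $c(d,r)MN^{-r}$. If $d\ge2$ and $M$ is small enough, this exceeds the right side of (1.1). Thus (1.1) cannot hold for all $M>0$. The argument in [1, §5.1] tacitly assumes that every color occurs, whereas a factor such as $f_j\equiv1$ has no zeros and contributes no power of $M$.
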